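\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\bD}{\mathbf D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\fR}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pdim}{Pdim}

\title{Nonlinearity, not the embedding, obstructs monotonicity\\
in comparison-based preference learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who reports that $a$ is better than $b$ expects the score of $a$ not to fall.
This property, \emph{monotonicity}, is known to hold for linear Generalized Bradley-Terry models with special embeddings, and to fail for others.
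But comparisons only determine score differences, so a failure may be no more than a poor choice of the common additive constant.
We ask which models can be learned monotonically when this constant is free.
We prove that \emph{every} linear model, whatever its embedding and root law, has a consistent monotone learner.
In contrast, a ReLU network that is small compared to the number of alternatives has none, whatever the training algorithm, even if scores may fall by an arbitrarily large fixed amount.
Finally, on any nondegenerate model closed under rescaling, regularized loss minimization can be monotone only if the closure of the model is a linear space.
For Gaussian comparisons the converse holds.
The negative results apply to every normalization of the scores, and hence to the probabilities of a generative model.
\end{abstract}

\section{Introduction}

Reward models, recommender systems and aligned language models are often trained on comparisons between pairs of alternatives.
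They can react to a comparison in the wrong direction.
Under Direct Preference Optimization (DPO)~\cite{dpo}, for instance, the preferred response often becomes less likely~\cite{pal,razin}.
A learner is called \emph{monotone} if evidence in favor of an alternative never lowers its score.

Fageot, Blanchard, Bareilles and Hoang~\cite{source} asked whether a model that generalizes can be monotone.
They observed that linear models already fail, concluded that nonlinearity is not the cause, and found conditions on the embedding that restore the property.
These conditions are demanding. In their experiments, random embeddings rarely meet them when the alternatives far outnumber the features.

Their counterexample has a second reading.
Take one feature, with $x_a=1$ and $x_b=2$, and scores $\beta x$.
A win of $a$ lowers $\beta$, and so lowers the score of $a$.
Now report the scores $\beta(x-3/2)$ instead.
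No prediction has changed, yet $a$ rises and $b$ falls.
This failure was due to the choice of origin.

With more alternatives the repair is not obvious, because each compared pair asks for its own origin, and a single data-dependent constant must serve them all.
If no constant does, the failure belongs to the model itself. This leads to our question.
\begin{center}
\emph{Which models can be learned monotonically, when the learner is free to normalize its scores?}
\end{center}

\paragraph{Contributions.}
Our first contribution is that all linear models can (Theorem~\ref{th:linear}).
For every embedding and every root law, we construct a consistent monotone learner with outputs of the form $x^T\beta+c\mathbf 1$.
Thus one intercept replaces all conditions on the embedding.
For the Gaussian root law, the estimator of~\cite{source} itself becomes monotone after an explicit shift.

Our second contribution is that neural networks cannot, under the same notion of consistency (Theorem~\ref{th:steps}).
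If a model can express step functions along $k+1$ alternatives and has a consistent monotone learner, then its pseudo-dimension is at least $k/2$.
Two ReLU units suffice to express the steps, so such a network needs essentially the capacity of a lookup table.
No change of loss, regularizer or optimizer avoids this while remaining consistent, and the violations are unbounded.

Third, we locate the boundary for regularized loss minimization (Theorem~\ref{th:erm}).
On nondegenerate models closed under rescaling, monotonicity forces the closure of the model to be linear, for every root law.
For the Gaussian root law this is a characterization (Corollary~\ref{cor:iff}).
A local version of the theorem applies to DPO on autoregressive models.

\paragraph{Related works.}
Without embeddings, monotonicity was proved for maximum likelihood in~\cite{npp}, for Generalized Bradley-Terry (GBT) models in~\cite{gbt}, and for DPO over unrestricted policies in~\cite{holliday}.
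The closest work is~\cite{source}, whose definition we use.
For arbitrary embeddings, the known guarantee is \emph{pairwise} monotonicity, which only concerns the difference between the two compared scores~\cite{bareilles,scora}.
Our Gaussian shift splits this difference evenly between the winner and the loser.

On the negative side, Bareilles et al.~\cite{bareilles} gave sufficient conditions for nonlinear models to be locally monotone, and argued that they are unlikely to hold.
Violations of another axiom, Pareto optimality, are known for loss minimizers over linear~\cite{ge}, polynomial and ReLU models~\cite{hollender}.
We know of no earlier obstruction to monotonicity that covers all normalizations and all consistent algorithms.

We borrow three ideas.
Least squares is a weighted average of exact fits, an identity that goes back to Jacobi~\cite{bental}; our linear learner is such an average with different weights.
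Eliminating an unknown function by summing inequalities around a cycle is Rochet's device~\cite{rochet}.
The geometry behind Theorem~\ref{th:erm} is that of the Bunt--Motzkin theorem on nearest points, which we use in Federer's local form~\cite{federer}.

\paragraph{Paper structure.}
Section~\ref{sec:def} gives the definitions.
Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes.
Three routine verifications are in the appendix.

\section{Monotonicity of Scoring Models}
\label{sec:def}

\subsection{Notations and operations on datasets}

The alternatives are $1,\dots,A$.
For a pair $e=(a,b)$ and scores $\theta\in\R^A$, the \emph{gap} is $\theta_e=\theta_a-\theta_b$.
Gaps are well defined on the space $V=\R^A/\R\mathbf 1$ of scores up to a constant.
Sums over $e$ range over one orientation of each pair.

A \emph{root law} $f$ is a symmetric probability law on $\R$ with finite exponential moments that is not a point mass.
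Let $\fR$ be its support, $\bar r=\sup\fR$, and $\Phi(t)=\log\int e^{rt}\,df(r)$.
In the GBT model, a comparison across a gap $t$ has law proportional to $e^{rt}df(r)$, with mean $\Phi'(t)$ and variance $\Phi''(t)>0$.
The function $\Phi'$ is an odd increasing bijection from $\R$ to $(-\bar r,\bar r)$~\cite{gbt}.
The Bradley-Terry model has $\fR=\{-1,1\}$, and the Gaussian root law has $\Phi(t)=t^2/2$.

A dataset $\bD$ is a list of comparisons $(a,b,r)$ with $r\in\fR$, where $(a,b,r)$ and $(b,a,-r)$ have the same meaning.
For $e=(a,b)$, let $N_e$ be the number of comparisons of this pair and $S_e$ the sum of their values in this orientation.
The loss is
\[
\cL(\theta\mid\bD)=\sum_e \big(N_e\Phi(\theta_e)-S_e\theta_e\big).
\]
An \emph{update} favors $a$ over $b$ if it raises the value of an entry $(a,b,r)$.
If $\bar r<\infty$, an \emph{append} favors $a$ over $b$ if it adds the entry $(a,b,\bar r)$.

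\subsection{Monotonicity}

A \emph{learner} is a map $\bD\mapsto\theta(\bD)\in\R^A$.

\begin{definition}[Monotonicity~\cite{source}]
A learner is \emph{monotone} if it ignores the order and orientation of the entries, and $\theta_a$ never decreases under an update or an append that favors $a$.
\end{definition}

Our negative results use only the following weaker property. A monotone learner has it with $\eps=0$.

\begin{definition}[Approximate monotonicity]
A learner is \emph{$\eps$-monotone} if $\theta_a(\bD')\ge\theta_a(\bD)-\eps$ whenever $\bD'$ is obtained from $\bD$ by updates that favor $a$ over some fixed $b$.
\end{definition}

Undoing these updates favors $b$ over $a$, so we then also have $\theta_b(\bD')\le\theta_b(\bD)+\eps$.

\subsection{Models and learners}

A \emph{model} is a nonempty set $\cH\subseteq V$, typically the image of an architecture $\Theta:\R^P\to V$.
An embedding $x\in\R^{D\times A}$ defines the \emph{linear model} $\cH_x=\{x^T\beta:\beta\in\R^D\}\subseteq V$.
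A learner \emph{for} $\cH$ is one whose outputs lie in $\cH$ up to a constant.
This constant may depend on the data in any way.

A constant learner is monotone, so we must also ask the learner to learn.
A sequence of datasets \emph{follows} $h\in\cH$ if $S_e-N_e\Phi'(h_e)$ stays bounded for every pair $e$.
A pair is \emph{heavy} if $N_e\to\infty$.

\begin{definition}[Consistency]
A learner for $\cH$ is \emph{consistent} if, along every sequence that follows some $h\in\cH$, a subsequence of its outputs converges in $V$ to an element of $\cH$ that has the same gaps as $h$ on the heavy pairs.
\end{definition}

In words, when the data agree with the model up to a bounded error, the learner does not diverge, and it recovers the gaps that are observed infinitely often.
Since the definition also applies to subsequences, the gaps on heavy pairs converge along the whole sequence.
No rate is required, and nothing is asked on misspecified data.
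Training with weight decay meets this requirement.

\begin{proposition}\label{prop:decay}
Let the root law be Bradley-Terry or Gaussian, let $\Theta$ be continuous, and let $\mathcal R\ge0$ be continuous and tend to infinity at infinity.
Any learner that minimizes $\cL(\Theta(\beta)\mid\bD)+\mathcal R(\beta)$ is consistent for $\Theta(\R^P)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

\begin{definition}[Loss minimizer]
A learner for $\cH$ is a \emph{loss minimizer} if there is a function $R:\cH\to\R$ such that
$\cL(\theta(\bD)\mid\bD)\le\cL(h\mid\bD)+R(h)$ for all $\bD$ and all $h\in\cH$.
\end{definition}

This covers the minimization of $\cL$ plus any nonnegative regularizer, with any rule for breaking ties, followed by any normalization.

\section{Linear and Nonlinear Models}
\label{sec:results}

\subsection{Every embedding can be learned monotonically}

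Recall that the estimator $\mathrm{GBT}_{f,\sigma,x,L}$ of~\cite{source} outputs $x^T\beta$, where $\beta$ minimizes
$\cL(x^T\beta\mid\bD)+\|\beta\|^2/(2\sigma^2)+\frac12\beta^TxLx^T\beta$ and $L$ is a graph Laplacian.

\begin{theorem}[Linear models]\label{th:linear}
For every root law and every embedding $x$, the model $\cH_x$ has a consistent monotone learner.
Moreover, an append that favors $a$ over $b$ never raises the score this learner gives to $b$.
For the Gaussian root law, and any $\sigma$ and $L$, the learner can be taken to be $\mathrm{GBT}_{f,\sigma,x,L}$ plus a data-dependent constant.
\end{theorem}

\subsection{Steps force a lookup table}

The \emph{pseudo-dimension} $\Pdim(\cH)$ is the largest $n$ for which there are pairs $e_1,\dots,e_n$ and reals $t_1,\dots,t_n$ such that $\{i:h_{e_i}>t_i\}$ takes all $2^n$ possible values as $h$ ranges over $\cH$.

\begin{definition}[Steps]
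A model \emph{has $k$ steps} if there are distinct alternatives $a_0,\dots,a_k$ and $h^0\in\R^A$ with the following property.
For all $1\le j\le k$ and $t\ge0$, some element of $\cH$ agrees on these alternatives, up to a constant, with $h^0+t\,\mathbf 1_{\{a_j,\dots,a_k\}}$.
\end{definition}

\begin{theorem}[No algorithm]\label{th:steps}
Fix any root law and any $\eps<\infty$.
If $\cH$ has $k$ steps and has a consistent $\eps$-monotone learner, then $\Pdim(\cH)\ge k/2$.
\end{theorem}

The bound is tight up to the factor $2$.
Indeed, the lookup table $\cH=V$ has $A-1$ steps, has pseudo-dimension $A-1$, and is covered by Theorem~\ref{th:linear}.

\subsection{Monotone loss minimization forces linearity}

Call a model \emph{scalable} if it is closed under multiplication by real numbers.
Any network with an unconstrained linear output layer is scalable.
Call it \emph{nondegenerate} if it spans at least four dimensions and contains a vector with at least four distinct scores.

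For models that are not scalable, we assume that $\Theta$ is \emph{definable} in an o-minimal structure.
This holds for every map built from arithmetic operations, roots, maxima, exponentials and logarithms~\cite{wilkie}.

\begin{theorem}[Loss minimization]\label{th:erm}
Fix any root law, and suppose that $\cH$ has a monotone loss minimizer.
\begin{enumerate}
\item[(a)] If $\cH$ is scalable and nondegenerate, then its closure is a linear subspace of $V$.
\item[(b)] Suppose that $\cH=\Theta(\R^P)$ with $\Theta$ definable, and let $h\in\cH$.
Consider the Jacobians of $\Theta$ at all points of $\Theta^{-1}(h)$ where it is differentiable.
If one of them has rank at least $3$, then their ranges together span at most $P$ dimensions.
\end{enumerate}
\end{theorem}

Part (a) and the last statement of Theorem~\ref{th:linear} give a characterization.

\begin{corollary}\label{cor:iff}
For the Gaussian root law, a closed, scalable, nondegenerate model has a monotone loss minimizer if and only if it is linear.
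\end{corollary}

\subsection{Examples: reward networks and DPO}

\begin{corollary}\label{cor:relu}
There is a universal constant $C$ such that the following holds.
Consider a fully connected ReLU network with biases, a linear output, $P$ parameters, $Q\ge2$ layers, and at least two units in its first hidden layer.
On any $A>CPQ\log P$ distinct embeddings, it has no consistent $\eps$-monotone learner, for any root law and any $\eps<\infty$.
\end{corollary}

\begin{proof}
Choose $u$ so that the values $u^Tx_a$ are distinct, and sort the alternatives by them.
If $b<b'$ are consecutive values, then $t\,[(u^Tx-b)_+-(u^Tx-b')_+]/(b'-b)$ is a step of height $t$.
It is nonnegative, so later layers can pass it on unchanged. Hence the model has $A-1$ steps.

The function $h_a-h_b-t$ of $(x_a,x_b,t)$ is computed by a ReLU network with $O(P)$ weights and $O(Q)$ layers.
Such networks have VC dimension $O(PQ\log P)$~\cite{bartlett}, which bounds $\Pdim(\cH)$.
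Apply Theorem~\ref{th:steps}.
\end{proof}

In DPO on one prompt, the alternatives are finitely many responses and the root law is Bradley-Terry.
The score of $a$ is a positive multiple of $\log(\pi(a)/\pi_{\rm ref}(a))$, so monotonicity says that a preferred response never becomes less likely.
This is one particular normalization, and our negative results apply to it.

For example, low-rank adaptation~\cite{lora} replaces a weight matrix $W$ by $W+YZ$.
When $Y=0$, every $Z$ represents the reference policy.
The Jacobians at these points together span the range of the Jacobian $J$ with respect to $W$, because rank-one matrices span all matrices.
Suppose that one of them has rank at least $3$, and that the rank of $J$ exceeds the number of adapter parameters.
Then, by Theorem~\ref{th:erm}(b), no regularized minimizer of the DPO loss is monotone.

\section{The proofs}
\label{sec:proofs}

We write $\delta_i$ for the $i$-th standard basis vector.

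\subsection{Averaging exact fits: proof of Theorem~\ref{th:linear}}

\paragraph{The Gaussian root law.}
Let $H=\sum_{e=(a,b)}N_e(\delta_a-\delta_b)(\delta_a-\delta_b)^T$ and
\[
M=x^T\big(\sigma^{-2}I+x(L+H)x^T\big)^{-1}x\succeq0 .
\]
The estimator $\mathrm{GBT}_{f,\sigma,x,L}$ equals $\sum_{e=(a,b)}S_eM(\delta_a-\delta_b)$.
Add to every score the constant
\[
c=-\frac12\sum_{e=(a,b)}S_e\,(M_{aa}-M_{bb}).
\]
An update that raises $S_{(a,b)}$ by $t$ leaves $M$ unchanged.
It changes the score of $a$ by $\frac t2(M_{aa}+M_{bb}-2M_{ab})\ge0$, and the score of $b$ by the opposite amount.
No append needs to be checked, since $\bar r=\infty$.
Consistency is Proposition~\ref{prop:decay}.

\paragraph{The general learner.}
Write $x_e=x_a-x_b$ for $e=(a,b)$.
Let $d$ be the dimension of the span of these vectors. We may assume $d\ge1$.
A \emph{basis} $B$ is a set of $d$ pairs whose vectors $x_e$ are linearly independent.
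For $e=(a,b)\in B$, let $g_{B,e}$ be the unique vector of the form $x^T\beta+c\mathbf 1$ that equals $\frac12$ at $a$ and $-\frac12$ at $b$, and has zero gap on the other pairs of $B$.
Put
\[
y_e=(\Phi')^{-1}\Big(\frac{S_e}{N_e+1}\Big),\qquad
\tau_e=\frac{\log(N_e+1)}{2\bar r},\qquad
F_B=\sum_{e\in B}y_e\,g_{B,e}.
\]
If $\bar r=\infty$, take $\tau_e=\log(N_e+1)$ instead.
The vector $F_B$ fits the empirical gaps $y_e$ exactly on $B$, and does not depend on the orientation of the pairs.

Each $F_B$ is monotone, but it may rely on pairs that were hardly observed.
We average the $F_B$ with weights that favor well-observed bases, and that move too slowly to destroy monotonicity.
Let $G=\max_{B,e}\|g_{B,e}\|$, $\kappa=1/(8G+4)$ and $\gamma=\kappa/d$. For $z\in\R^A$, define
\[
\langle z\rangle=\sqrt{1+\|z\|^2},\qquad
\omega_B(z)=\prod_{e\in B}\Big(1+\frac{\tau_e}{\langle z\rangle}\Big)^{\gamma},\qquad
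\psi_B(z)=\omega_B(z)\,z .
\]
The learner outputs the solution $\theta$ of
\begin{equation}\label{eq:learner}
\sum_B\psi_B(\theta-F_B)=0 .
\end{equation}
The Jacobian of $\psi_B$ is $\omega_B(I-E_B)$, and $\partial_{\tau_e}\psi_B=\omega_B\,\xi_{B,e}$ for $e\in B$, where
\[
E_B=\gamma\sum_{e\in B}\frac{\tau_e}{\langle z\rangle+\tau_e}\,\frac{zz^T}{\langle z\rangle^2},
\qquad
\xi_{B,e}=\frac{\gamma z}{\langle z\rangle+\tau_e}.
\]
Thus $0\preceq E_B\preceq\kappa I$ and $\|\xi_{B,e}\|\le\kappa$.
Since $\omega_B\ge1$, the left side of~\eqref{eq:learner} is the gradient of a strongly convex function of $\theta$.
The solution therefore exists, is unique, and depends smoothly on $(y,\tau)$.
It is a convex combination of the $F_B$, so this is a learner for $\cH_x$.

\begin{lemma}\label{lem:move}
Let $e=(a,b)$. Move $(y_e,\tau_e)$ with $\dot y_e>0$ and $0\le\dot\tau_e\le\dot y_e$, and keep the other pairs fixed.
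Then $\dot\theta_a\ge0\ge\dot\theta_b$.
\end{lemma}

\begin{proof}
If $e$ is in no basis, $\theta$ does not move.
Otherwise, evaluate $\omega_B$, $E_B$ and $\xi_{B,e}$ at $\theta-F_B$, and differentiate~\eqref{eq:learner}:
\[
\sum_B\omega_B(I-E_B)\,\dot\theta
=\sum_{B\ni e}\omega_B\big[(I-E_B)\,g_{B,e}\,\dot y_e-\xi_{B,e}\,\dot\tau_e\big].
\]
Dividing by $\sum_B\omega_B$ gives $(I-\bar E)\dot\theta=\lambda(\bar g+\zeta)$.
Here $\lambda>0$, $0\preceq\bar E\preceq\kappa I$, $\|\zeta\|\le\kappa(G+1)$, and $\bar g$ is a convex combination of the $g_{B,e}$.
Hence
\[
\|\dot\theta/\lambda-\bar g\|=\|(I-\bar E)^{-1}(\bar E\bar g+\zeta)\|\le2\kappa(2G+1)=\tfrac12 .
\]
Since $\bar g_a=\frac12$ and $\bar g_b=-\frac12$, the claim follows.
\end{proof}

\paragraph{Monotonicity.}
An update in favor of $a$ over $b$ raises $y_e$ and fixes $\tau_e$, so Lemma~\ref{lem:move} applies.
For an append, increase $(N_e,S_e)$ continuously at speed $(1,\bar r)$, and let $\mu=S_e/(N_e+1)$.
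Then $\dot\mu=(\bar r-\mu)/(N_e+1)$.
Moreover $\Phi''(y_e)\le\bar r^2-\mu^2$, since this is the variance of a law on $[-\bar r,\bar r]$ with mean $\mu$.
Therefore
\[
\dot y_e=\frac{\dot\mu}{\Phi''(y_e)}\ge\frac1{(\bar r+\mu)(N_e+1)}\ge\dot\tau_e\ge0,
\]
and the lemma applies again.

\paragraph{Consistency.}
Consider a sequence that follows $h\in\cH_x$.
Pass to a subsequence on which each pair is either heavy or has bounded $N_e$.
Then $y_e\to h_e$ on heavy pairs, and all $y_e$ are bounded.
So the $F_B$ and $\theta$ are bounded, and $\omega_B$ is within constant factors of $\prod_{e\in B}(1+\tau_e)^\gamma$.

Fix a heavy pair $e$ and a basis $B$, and expand $x_e$ in $B$.
If only heavy pairs appear, the gap of $F_B$ on $e$ tends to $h_e$.
If a pair $e'$ that is not heavy appears, then exchanging $e'$ for $e$ gives a basis $B'$ with $\omega_B/\omega_{B'}\to0$.
The share of $B$ in the average then vanishes.
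In all, $\theta_e\to h_e$. Since $\theta$ is bounded and $\cH_x$ is closed, the learner is consistent. \qed

\medskip
The last argument only uses $S_e/N_e\to\Phi'(h_e)$ on heavy pairs.
It therefore also gives almost sure convergence when the comparisons are drawn from the GBT model.

\subsection{Pivoting around a step: proof of Theorem~\ref{th:steps}}

Both negative proofs use the following \emph{standard datasets}.
Given counts $N_e$ and target gaps $t_e$, fix $r_0\in\fR$ larger than $|\Phi'(t)|$ for each of the finitely many targets $t$ in use.
On the pair $e$, give the value $r_0$ to the first $\lfloor N_e(1+\Phi'(t_e)/r_0)/2\rfloor$ comparisons, and $-r_0$ to the rest.
Then $|S_e-N_e\Phi'(t_e)|\le2r_0$, and raising the target of $(a,b)$ amounts to updates that favor $a$ over $b$.

Let $e_i=(a_i,a_{i-1})$ for $1\le i\le k$, and
\[
\cG=\big\{(h_{e_i}-h^0_{e_i})_{i\le k}:h\in\cH\big\}\subseteq\R^k .
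\]
By assumption, $\cG$ contains $t\delta_j$ for all $j$ and all $t\ge0$.
Call $p\in\R^k_{\ge0}$ \emph{left-built} if all its truncations $(p_1,\dots,p_i,0,\dots,0)$ lie in $\cG$.
Call it \emph{right-built} if all its truncations $(0,\dots,0,p_i,\dots,p_k)$ do.

When a tall step is opened at $e_j$, one side of the step must move far.
The next lemma shows that the model must be able to carry any pattern along on that side.

\begin{lemma}\label{lem:extend}
Suppose that $\cH$ has a consistent $\eps$-monotone learner.
Let $p$ be left-built with support in $\{i<j\}$, and let $q$ be right-built with support in $\{i>j\}$.
Then $p+t\delta_j\in\cG$ or $q+t\delta_j\in\cG$ for some $t>0$.
\end{lemma}

\begin{proof}
Suppose not, and fix $T>4+(4k+2)\eps+2\|p\|_1+2\|q\|_1$.
For $y\in\R^k$, consider the standard dataset with target $h^0_{e_i}+y_i$ on each $e_i$.
It has $n$ comparisons on $e_j$, $m$ on every other $e_i$, and none elsewhere.
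Let $\theta_i(y)$ be the score it gives to $a_i$, minus $h^0_{a_i}$.

For each of the four vectors $y\in\{0,T\delta_j,p,q\}\subseteq\cG$, consistency gives $\theta_j(y)-\theta_{j-1}(y)\to y_j$ as $\min(m,n)\to\infty$.
Fix $n$ such that, for these four vectors and all $m\ge n$,
\begin{equation}\label{eq:four}
|\theta_j(y)-\theta_{j-1}(y)-y_j|\le1 .
\end{equation}
Now let $m\to\infty$.
If $y$ is a truncation of $p$ or $q$ and $s\in\{0,T\}$, the datasets for $y+s\delta_j$ follow an element of $\cH$ that represents $y$, because $n$ is fixed.
Hence
\begin{equation}\label{eq:heavy}
\theta_i(y+s\delta_j)-\theta_{i-1}(y+s\delta_j)\to y_i\qquad\text{for all }i\ne j .
\end{equation}

We first show that a pattern barely moves its own side.
Pass from $s\delta_j$ to $p+s\delta_j$ by installing $p_1,\dots,p_{j-1}$ in this order.
When $p_i$ is installed, $\theta_i$ falls by at most $\eps$, $\theta_{i-1}$ rises by at most $\eps$, and their difference grows by $p_i+o(1)$.
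So $\theta_i$ moves by at most $p_i+\eps+o(1)$.
By~\eqref{eq:heavy}, $\theta_{j-1}=\theta_i+o(1)$ both before and after this operation.
Summing, and arguing symmetrically for $q$, we get for $s\in\{0,T\}$
\begin{equation}\label{eq:transport}
\begin{aligned}
|\theta_{j-1}(p+s\delta_j)-\theta_{j-1}(s\delta_j)|&\le\|p\|_1+k\eps+o(1),\\
|\theta_{j}(q+s\delta_j)-\theta_{j}(s\delta_j)|&\le\|q\|_1+k\eps+o(1).
\end{aligned}
\end{equation}

We now open the step. For $y\in\{0,p,q\}$, let $\Delta_i(y)=\theta_i(y+T\delta_j)-\theta_i(y)$.
By $\eps$-monotonicity, $\Delta_j(y)\ge-\eps$ and $\Delta_{j-1}(y)\le\eps$.

By consistency, every subsequence of the outputs for $p+T\delta_j$ has a limit point that represents some $p+t\delta_j\in\cG$.
By our supposition, $t\le0$.
With~\eqref{eq:four}, this gives $\Delta_j(p)-\Delta_{j-1}(p)\le1+o(1)$, and so $\Delta_{j-1}(p)\ge-1-\eps-o(1)$.
In the same way, $\Delta_j(q)\le1+\eps+o(1)$.
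By~\eqref{eq:transport},
\[
\Delta_j(0)-\Delta_{j-1}(0)\le2+(4k+2)\eps+2\|p\|_1+2\|q\|_1+o(1).
\]
But the left side is at least $T-2$ by~\eqref{eq:four}. This contradicts the choice of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steps}]
Say that $j$ \emph{extends on the left} if every left-built $p$ supported in $\{i<j\}$ has $p+t\delta_j\in\cG$ for some $t>0$.
Define extension on the right symmetrically.
By Lemma~\ref{lem:extend}, every $j$ extends on at least one side.
So we may assume that the indices that extend on the left form a set $J$ with $|J|\ge k/2$.

Let $J'\subseteq J$. Start from $0$, and extend at the indices of $J'$ in increasing order.
Each vector obtained is again left-built.
We end with an element of $\cG$ that is positive on $J'$ and zero elsewhere.
Thus the pairs $(e_j)_{j\in J}$, with thresholds $h^0_{e_j}$, witness $\Pdim(\cH)\ge|J|$.
\end{proof}

\subsection{Ties between minimizers: proof of Theorem~\ref{th:erm}}

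On a nonconvex set, the minimizer of a loss must jump somewhere.
We show that monotonicity only permits jumps with at most three distinct entries.
We then show that a jump can be perturbed until it has four.

The \emph{tangent cone} $\cC$ of $\cH$ at $h\in\cH$ is the closed set of limits of sequences $(h_n-h)/s_n$, with $h_n\in\cH$ and $s_n\downarrow0$.
It is \emph{regular} if the distance from each of its points to $(\cH-h)/s$ tends to $0$ as $s\downarrow0$.
Throughout this section, $\cH$ has a monotone loss minimizer and $\cC$ is a regular tangent cone.

An \emph{objective} is a function on $V$ of the form
\begin{equation}\label{eq:objective}
\ell(z)=\frac12\sum_ew_e(z_e-y_e)^2+\text{const},\qquad w_e>0,\quad y_e\in\R .
\end{equation}
The $\binom A2$ functions $z_e^2$ form a basis of the quadratic forms on $V$, and the $z_e$ span the linear forms.
So the objectives form an \emph{open} set among the polynomials of degree at most two.

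A \emph{tie} is an ordered pair $(z,z')$ of distinct points that both minimize some objective over $\cC$.
We can always choose the objective so that they are its only minimizers.
To do so, add a small multiple of the squared distance to the line through $z$ and $z'$.
On that line, a strictly convex function takes each value at most twice.

The next lemma, proved in Appendix~\ref{app:realize}, says that datasets simulate objectives.

\begin{lemma}\label{lem:realize}
Fix an objective~\eqref{eq:objective} and $\rho>0$.
Consider the standard dataset with counts $\lfloor mw_e/\Phi''(h_e)\rfloor$ and targets $h_e+sy_e$.
For every small enough $s>0$, and then every large enough $m$, the output $\theta$ is such that $(\theta-h)/s$ lies within distance $\rho$ of a minimizer of $\ell$ over $\cC$.
\end{lemma}

\begin{lemma}[Jumps are three-valued]\label{lem:square}
For every tie $(z,z')$, the vector $v=z'-z$ has at most three distinct entries.
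\end{lemma}

\begin{proof}
Suppose that $v_a>v_b>v_c>v_d$. Let $e=(a,b)$ and $e'=(c,d)$, and let $\ell$ have exactly the minimizers $z$ and $z'$.
For $i,j\in\{0,1\}$ and $\eta>0$, define $\ell^{ij}$ by adding $\eta(i-\frac34)/(w_ev_e)$ to $y_e$, and $\eta(j-\frac34)/(w_{e'}v_{e'})$ to $y_{e'}$.
Then $\ell^{ij}-\ell$ is, up to a constant, $\eta$ times a fixed linear form, and
\[
\ell^{ij}(z')-\ell^{ij}(z)=-\eta\,\big(i+j-\tfrac32\big).
\]
As $\eta\to0$, the minimizers of $\ell^{11}$ therefore tend to $z'$, and those of the other three objectives tend to $z$.

Fix $\rho>0$. By Lemma~\ref{lem:realize}, suitable $\eta$, $s$ and $m$ give four datasets with the same counts, whose outputs satisfy, in $V$,
\[
\theta^{00},\ \theta^{10},\ \theta^{01}=h+sz+O(s\rho),\qquad \theta^{11}=h+sz'+O(s\rho).
\]
Raising $i$ favors $a$ over $b$, and raising $j$ favors $c$ over $d$. Monotonicity gives
\[
\theta^{10}_a\ge\theta^{00}_a,\qquad
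\theta^{11}_c\ge\theta^{10}_c,\qquad
\theta^{01}_b\ge\theta^{11}_b,\qquad
\theta^{00}_d\ge\theta^{01}_d .
\]
The sum of these four inequalities involves only gaps, so it does not depend on the normalization:
\[
\theta^{00}_{(d,a)}+\theta^{10}_{(a,c)}+\theta^{11}_{(c,b)}+\theta^{01}_{(b,d)}\ge0 .
\]
The left side equals $s(v_c-v_b)+O(s\rho)$, which is negative for small $\rho$.
\end{proof}

Call $z\in\cC$ \emph{mobile} if some curve $(-1,1)\to\cC$ passes through $z$ at time $0$, with a velocity that has at least four distinct entries.

\begin{lemma}[No tie at mobile points]\label{lem:mobile}
Let $U$ be a relatively open subset of $\cC$ whose points are all mobile.
Then no tie $(z,z')$ has $z\in U$.
\end{lemma}

\begin{proof}
Suppose otherwise. Among the ties with $z\in U$, choose one for which $v=z'-z$ has the largest number of nonzero gaps.
Let $u$ be the velocity of a curve that makes $z$ mobile.
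By Lemma~\ref{lem:square}, some pair $e$ has $v_e=0$ and $u_e\ne0$.

Choose an objective $\ell$ that is nonnegative on $\cC$ and vanishes there only at $z$ and $z'$.
Let $\mu(\zeta)=\zeta_e-z_e$, which vanishes at both points.
Let $\lambda$ be an affine function with $\lambda(z)=1$ and $\lambda(z')=-1$.
Take closed balls $K$ around $z$ and $K'$ around $z'$, small enough that:
\begin{itemize}
\item $K\cap\cC\subseteq U$;
\item $\lambda>0$ on $K$ and $\lambda<0$ on $K'$;
\item every nonzero gap of $v$ is also nonzero for all vectors of $K'-K$.
\end{itemize}
Consider the functions
\[
\ell_{\alpha,\kappa}=\ell+(\alpha\mu+\kappa)\lambda .
\]
There is $\kappa_0>0$ such that, for $|\alpha|,|\kappa|\le\kappa_0$, this is an objective whose minimizers over $\cC$ all lie in $K\cup K'$.
Compare its minima over $\cC\cap K$ and over $\cC\cap K'$.
At $(\alpha,\kappa)=(0,\kappa_0)$, the first is nonnegative and the second is negative.
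At $(0,-\kappa_0)$, the reverse holds.
Fix a small $\alpha>0$. By continuity, the two minima are equal for some $\kappa$.
This gives a tie $(\zeta,\zeta')\in K\times K'$.

The common minimum is negative.
If $\kappa\ne0$, we see this by evaluating at $z$ or at $z'$.
If $\kappa=0$, we move along the curve through $z$: the derivative of $\ell$ at time $0$ vanishes, while that of $\alpha\mu\lambda$ is $\alpha u_e\ne0$.

Since $\ell\ge0$ on $\cC$, the term $(\alpha\mu+\kappa)\lambda$ is negative at both $\zeta$ and $\zeta'$. Hence
\[
\alpha\mu(\zeta)+\kappa<0<\alpha\mu(\zeta')+\kappa ,
\]
and so $\zeta'_e\ne\zeta_e$.
Thus $\zeta\in U$, and $\zeta'-\zeta$ has more nonzero gaps than $v$. This is a contradiction.
\end{proof}

Give $V$ the inner product $z\cdot z'=\sum_ez_ez'_e$, so that the squared distance to any point is an objective.
Call $\nu\ne0$ a \emph{normal} at $z\in\cC$ if $z$ is the unique nearest point of $\cC$ to $z+t\nu$ for all small $t>0$.
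We use the following fact, valid for any closed set~\cite[Theorem 4.8(6)]{federer}.
If the supremum $t^*$ of the $t$ with this property is positive and finite, then every neighborhood of $z+t^*\nu$ contains a point with more than one nearest point.

\begin{lemma}[Normals support the cone]\label{lem:support}
Let $U$ be as in Lemma~\ref{lem:mobile}, and let $\nu$ be a normal at $z\in U$.
Then $\nu\cdot(\zeta-z)\le0$ for all $\zeta\in\cC$.
\end{lemma}

\begin{proof}
If $\nu\cdot(\zeta-z)>0$, then $\zeta$ is closer than $z$ to $z+t\nu$ for large $t$, so $t^*<\infty$.
The point $z$ is a nearest point to $y=z+t^*\nu$. By Lemma~\ref{lem:mobile}, it is the only one.
So all points close enough to $y$ have all their nearest points in $U$.
By Federer's theorem, one of them has two nearest points. This contradicts Lemma~\ref{lem:mobile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:erm}]
Let $\cT$ be the set of vectors of $V$ with at most three distinct entries.
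It is a finite union of subspaces of dimension at most two.

(a) The tangent cone at $0$ is the closure $\cC$ of $\cH$, and it is regular.
Let $W$ be its span and $U=\cC\setminus\cT$.
The set $U$ is nonempty and relatively open, and its points are mobile along the curves $t\mapsto(1+t)z$.

Suppose that some point of $U$ is not interior to $\cC$ in $W$.
Close to it there is $y\in W\setminus\cC$ with a nearest point $z\in U$.
Then $\nu=y-z\in W$ is a normal at $z$.
By Lemma~\ref{lem:support}, the linear form $\zeta\mapsto\nu\cdot\zeta$ is bounded above on $\cC$.
As $\cC$ is scalable, this form vanishes on $\cC$, and so on $W$. This is impossible, since $0\ne\nu\in W$.

Therefore $U$ is both open and closed in $W\setminus\cT$.
Since $\dim W\ge4$, the set $W\setminus\cT$ is connected and dense in $W$. Hence $\cC=W$.

(b) Let $\cC$ be the tangent cone at $h$.
By Appendix~\ref{app:definable}, it is regular, it has dimension $d\le P$, and it has a nonempty relatively open subset $U$ that is a $C^2$ submanifold of dimension $d$.
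It contains the ranges of all the Jacobians in the statement, so $d\ge3$.
No tangent space of $U$ is then contained in $\cT$, so all points of $U$ are mobile.

Fix $z\in U$, with tangent space $W$.
For every nonzero $\nu$ orthogonal to $W$, both $\nu$ and $-\nu$ are normals at $z$.
Lemma~\ref{lem:support} gives $\cC\subseteq z+W$.
Since $0\in\cC$, we get $\cC\subseteq W$, and $\dim W\le P$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Once the learner may choose the origin of its scores, the embedding is no obstacle to monotonicity: every linear model has a consistent monotone learner.
The obstruction that survives every normalization comes from nonlinearity.
It rules out all consistent algorithms on ReLU networks with far fewer parameters than alternatives, and all loss minimizers on nondegenerate scalable models whose closure is not linear.

\paragraph{Limitations.}
Adding a constant changes neither rankings nor softmax probabilities, so Theorem~\ref{th:linear} does not protect them.
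Its general learner is an existence result: it sums over all bases, and may converge very slowly when some pairs are never compared.
We prove the converse in Corollary~\ref{cor:iff} only for the Gaussian root law, and we do not characterize all models that have a consistent monotone learner.
Our negative results concern learners whose outputs stay in the model, and worst-case datasets that may be very large.
They do not say how often violations occur in practice.

\appendix

\section{Proof of Proposition~\ref{prop:decay}}
\label{app:decay}

Let the datasets follow $h=\Theta(\beta^*)$.
With $t=\theta_e$, the contribution of the pair $e$ to $\cL(\theta\mid\bD)-\cL(h\mid\bD)$ is
\[
N_e\big[\Phi(t)-\Phi(h_e)-\Phi'(h_e)(t-h_e)\big]-\big(S_e-N_e\Phi'(h_e)\big)(t-h_e).
\]
The bracket is at least $c\min(|t-h_e|,|t-h_e|^2)$ for some $c>0$, and $S_e-N_e\Phi'(h_e)$ is bounded.
So the contribution is bounded below, uniformly in $t$, once $N_e$ exceeds a constant.
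It is also bounded below for smaller $N_e$.
In the Bradley-Terry case there are only finitely many such functions, and each is a negative log-probability up to a constant.
In the Gaussian case it is either zero or a quadratic with leading coefficient at least $\frac12$.
On a heavy pair, the contribution tends to infinity uniformly outside any neighborhood of $h_e$.

Comparing the minimizer $\beta$ with $\beta^*$ now shows that $\mathcal R(\beta)$ is bounded and that $\theta_e\to h_e$ on heavy pairs.
Hence $\beta$ has a convergent subsequence, and the image of its limit under $\Theta$ is the required element of the model. \qed

\section{Proof of Lemma~\ref{lem:realize}}
\label{app:realize}

Convex functions that converge locally uniformly to a coercive function eventually have uniformly bounded sublevel sets.
We use this twice.

First fix $s$ and let $m\to\infty$. The functions $\cL(\cdot\mid\bD)/m$ converge locally uniformly to
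\[
\cL_s(\theta)=\sum_e\frac{w_e}{\Phi''(h_e)}\big[\Phi(\theta_e)-\Phi'(h_e+sy_e)\,\theta_e\big],
\]
which is coercive on $V$.
Divide the inequality that defines a loss minimizer by $m$, so that the term $R$ disappears in the limit.
It follows that the outputs are bounded in $V$, and that their limit points minimize $\cL_s$ over the closure of $\cH$.

Next let $s\downarrow0$. By Taylor's formula, locally uniformly in $z$,
\[
\frac{\cL_s(h+sz)-\cL_s(h)}{s^2}\ \longrightarrow\ \sum_ew_e\Big(\frac{z_e^2}2-y_ez_e\Big)=\ell(z)-\ell(0).
\]
Let $h+sz_s$ minimize $\cL_s$ over the closure of $\cH$.
The left side is nonpositive at $z_s$, so $z_s$ is bounded, and its limit points lie in $\cC$.
By regularity, every $z\in\cC$ is a limit of points of $(\cH-h)/s$, and $z_s$ does at least as well as these.
So every limit point of $z_s$ minimizes $\ell$ over $\cC$.
The two limits together prove the lemma. \qed

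\section{Tangent cones of definable models}
\label{app:definable}

We use the following standard facts about o-minimal structures~\cite[Section 4]{dries}.
\begin{enumerate}
\item A definable function on $(0,1)$ has a limit at $0$, possibly infinite.
\item A definable set is a finite disjoint union of definable $C^2$ submanifolds. Its dimension is the largest of their dimensions.
\item Definable maps do not increase dimension. For a nonempty definable set $X$, the frontier $\overline X\setminus X$ has smaller dimension than $X$.
\end{enumerate}
Let $\cC$ be the tangent cone of $\cH=\Theta(\R^P)$ at $h$.
For $z\in\cC$, the distance from $z$ to $(\cH-h)/s$ is a definable function of $s$ with lower limit $0$.
By the first fact it tends to $0$, so $\cC$ is regular.

The set $X=\{((\Theta(\beta)-h)/s,\,s):\beta\in\R^P,\ s>0\}$ is definable, of dimension at most $P+1$.
The definable set $\cC\times\{0\}$ lies in its frontier, so $d=\dim\cC\le P$.

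Finally, decompose $\cC$ as in the second fact, and take a piece of dimension $d$.
Remove from it the frontiers of the other pieces, together with their closures.
These have dimension less than $d$, so what remains is nonempty.
It is a relatively open subset of $\cC$ and a $C^2$ submanifold of dimension $d$. \qed

\end{document}
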